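# A short proof of the sharp bounds on sector costs in an extended Roy model with perfect foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the identification result of Henry, Méango and Mourifié for the two-sector extended Roy model with perfect foresight and a stochastically monotone instrument. That result characterizes the identified set of utilities and gives sharp bounds on the non-pecuniary cost of a sector. The characterization follows by sending the unobserved wage to the bottom of its support, and utility need only be weakly increasing in the wage. The bounds concern non-negative costs that leave the net wage weakly increasing and no lower than the bottom of the support. When some such cost fits the data, one lemma and an induction produce the smallest and the largest, with no continuity assumption on wages. The companion characterization under imperfect foresight is false as stated. We give a counterexample and, for integrable realized utility, a corrected version.

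**Keywords:** Roy model, partial identification, stochastic monotonicity, compensating differential, monotone iteration.

## Introduction

Students may avoid a well paid field because it carries costs that wages do not record. Henry, Méango and Mourifié [2024], hereafter HMM, ask how large such costs must be to account for women's choices between STEM and other majors. In their model, each individual picks the sector with the higher utility, and an observed variable, such as exposure to role models, can only shift utilities upward.

Their main result, for individuals who know their potential wages, has two parts. The first characterizes the utilities that rationalize the data (their Theorem 2). The second gives sharp bounds on the implied cost (their Corollary 2 and Propositions 1 and 2). We give a simpler, self-contained proof of both. Throughout, statements and numbering refer to their version of July 14, 2023.

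For the characterization, HMM invert the utility function to make everyone indifferent between sectors. We instead give everyone the lowest possible wage in the sector they rejected. This removes the inversion, and with it continuity and strict monotonicity of utility. It also covers cases where no wage produces indifference.

The larger saving is in the bounds. HMM construct envelope distributions, monotonize and invert them, and iterate the three operations. They then treat the limit as a fixed point, which calls for a continuity argument. We use a single operator, which returns the largest net wage schedule that is stochastically dominated by a given one at higher values of the instrument. Each iterate is then dominated by its predecessor, so the limit is dominated by itself, and that is exactly the restriction the model imposes. The argument needs no envelope lemma, no fixed point equation and no continuity of the wage distribution.

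HMM also state a characterization under imperfect foresight (their Theorem 1). It cannot be proved as stated, because its conditions are necessary but not sufficient. Our construction yields a corrected version.

### Related Literature

The model extends Roy [1951]. The instrumental restriction descends from Manski and Pepper [2000] and Blundell, Gosling, Ichimura and Meghir [2007]. Mourifié, Henry and Méango [2020] show that testing the model without costs amounts to testing stochastic monotonicity of observed wages. Bertanha, Henry, Luflade, Mourifié and Razavi [2026] study a related tightening of bounds in a multi-sector model, where the target is the distribution of potential outcomes. We know of no proof of HMM's results other than their own.

The use of the identity between realized and maximal utility, the closed form bounds and the idea of iterating them are taken from HMM. Placing unobserved outcomes at an extreme is the worst case device of Peterson [1976] and Manski [1989]. HMM use it for their upper bound, but not for their characterization. Descending to a greatest solution is a standard argument in the tradition of Kleene and Tarski [1955], and Lemma 1 adapts the usual duality between distribution and quantile functions.

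### Outline

Section 1 characterizes the identified set, Section 2 bounds the cost, and Section 3 treats imperfect foresight. A short discussion follows. The appendix contains the proofs.

## 1. Extended Roy model with perfect foresight

The analyst knows the distribution $\pi$ of a wage $Y\in\mathcal Y$, a sector $D\in\{0,1\}$ and an instrument $Z\in\mathcal Z\subseteq\mathbb R^{d_z}$, ordered componentwise. The set $\mathcal Y\subseteq\mathbb R$ is closed, and $\underline b:=\inf\mathcal Y\ge-\infty$. We write $\mathbb P_z$ and $\mathbb E_z$ for a fixed version of conditioning on $Z=z$. Relations between random variables hold almost surely under each $\mathbb P_z$.

A *utility* is a measurable function $u:\mathcal Y\times\{0,1\}\times\mathcal Z\to\mathbb R$ that is nondecreasing in its first argument. Put $V_d:=u(Y_d,d,Z)$, where $Y_d$ is the potential wage in Sector $d$.

**Assumption 1** (Potential outcomes). $Y_0$ and $Y_1$ take values in $\mathcal Y$, and $Y=Y_D$.

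**Assumption 2** (Selection). For $d=0,1$, $V_d>V_{1-d}$ implies $D=d$.

**Assumption 3** (Monotone instrument). For every $\nu\in\mathbb R$, $\mathbb P_z(V_0\le\nu,V_1\le\nu)$ is nonincreasing in $z$.

**Definition 1** (Identified set). A utility belongs to $\mathcal U'(\pi)$ if Assumptions 1–3 hold for some $(Y_0,Y_1,D,Z)$ such that $(Y_D,D,Z)$ has distribution $\pi$.

Consider the following floor and monotonicity conditions on a random variable $V$:

$$V\ge u(\underline b,1-D,Z),\tag{F}$$

$$\mathbb P_z(V>\nu)\text{ is nondecreasing in }z\text{ for every }\nu\in\mathbb R.\tag{M}$$

When $\underline b=-\infty$, the point $\underline b$ is outside the domain of $u$. We then fix a sequence $b_n\downarrow-\infty$ in $\mathcal Y$ and read (F) as "$V\ge u(b_n,1-D,Z)$ for some, possibly random, $n$". This is automatic if utility is unbounded below in both sectors.

**Theorem 1** (Characterization). *For any $\pi$, a utility $u$ belongs to $\mathcal U'(\pi)$ if and only if realized utility $R:=u(Y,D,Z)$ satisfies (F) and (M).*

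Restricting to continuous and increasing $u$ gives HMM's Theorem 2. Their proof solves $u(Y_{1-D},1-D,Z)=R$ for the rejected wage, which (F) does not always make possible. For instance, if $\mathcal Y=[0,1]$ and $u=y-d/2$, an individual with $D=0$ and $Y>1/2$ would need $Y_1>1$.

## 2. Bounds on the cost function

### 2.1. Net wages

The cost $C(y,z)$ of Sector 1 is the compensating differential defined by $u(y-C(y,z),0,z)=u(y,1,z)$. It is easier to work with $g=y-C$.

Call *net wage* any function $g:\mathcal Y\times\mathcal Z\to[-\infty,\infty]$ that is nondecreasing in $y$. Let $W_g$ equal $Y$ when $D=0$ and $g(Y,Z)$ when $D=1$. For two net wages, write $g\le h$ for the pointwise order, and

$$g\lhd h\quad\text{if}\quad \mathbb P_z(W_g>t)\le\mathbb P_{z'}(W_h>t)\ \text{ for all }t\in\mathbb R\text{ and all }z\le z'.$$

This relation survives lowering $g$ or raising $h$. The statement $g\lhd g$ says that $W_g$ satisfies (M).

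**Definition 2** (Admissible net wages). $\mathcal G$ is the set of net wages such that $\underline b\le g(y,z)\le y$ and $g\lhd g$.

HMM bound the cost on the set of instrument values where $u(y,1,z)\le u(y,0,z)$ and $u(y,0,z)$ is nonincreasing in $z$. In this section we restrict attention to that set and call it $\mathcal Z$.

**Proposition 1.** *Let $u\in\mathcal U'(\pi)$ satisfy these two restrictions and be strictly increasing in the wage. If $u(g(y,z),0,z)=u(y,1,z)$ defines a function $g$ with values in $\mathcal Y$, then $g\in\mathcal G$. Conversely, if $g\in\mathcal G$ is real valued and measurable, then the utility $(1-d)y+d\,g(y,z)$ belongs to $\mathcal U'(\pi)$.*

The costs $y-g$ with $g\in\mathcal G$ form HMM's class $\mathcal C(\pi)$, without their requirement that Sector 1 wages have a continuous and increasing distribution function. As in HMM, a bound is sharp if it belongs to the class.

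Definition 2 fixes three conventions that HMM do not spell out: monotonicity is weak, $g\ge\underline b$, and the value $-\infty$ is allowed when $\underline b=-\infty$. Their Proposition 2 needs all three. When $Z$ is constant, their upper bound is $y-\underline b$ for $y>\underline b$. It is valid only under the floor, and attained only if the constant net wage $\underline b$ is admitted. Imposing the floor never empties the class: if $g$ meets the other requirements, then $\max\{g,\underline b\}\in\mathcal G$, because $W_{\max\{g,\underline b\}}=\max\{W_g,\underline b\}$.

### 2.2. Sharp bounds

If $g(y,z)>t$, then everyone in Sector 1 who earns at least $y$ has a net wage above $t$. Hence $\mathbb P_z(W_g>t)$ is at least the observable quantity

$$S_z(t,y):=\mathbb P_z(D=0,Y>t)+\mathbb P_z(D=1,Y\ge y).$$

This suggests defining, for a net wage $h$ and with $\inf\emptyset=+\infty$,

$$Th(y,z):=\inf\{t\in\mathbb R:\ S_z(t,y)>\mathbb P_{z'}(W_h>t)\text{ for some }z'\ge z\}.\tag{2.1}$$

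The set in (2.1) shrinks when $y$ or $h$ increases. So $Th$ is a net wage, and $T$ preserves the pointwise order.

**Lemma 1.** *If $g\lhd h$, then $g\le Th$ and $Th\lhd h$.*

The mirror image of $T$, with $\sup\emptyset=-\infty$, is

$$T'k(y,z):=\sup\{t\in\mathbb R:\ \mathbb P_z(D=0,Y<t)+\mathbb P_z(D=1,Y\le y)>\mathbb P_{z'}(W_k<t)\text{ for some }z'\le z\}.$$

Start from the trivial bounds $h_0(y,z):=y$ and $k_0(y,z):=\underline b$, and set

$$h_{n+1}:=\min\{h_0,Th_n\},\qquad k_{n+1}:=\max\{k_0,T'k_n\}.$$

**Theorem 2** (Sharp bounds). *For any $\pi$ such that $\mathcal G\ne\emptyset$, the sequence $h_n$ decreases to the greatest element $h_\infty$ of $\mathcal G$, and $k_n$ increases to its least element $k_\infty$. Thus every cost $C=y-g$ with $g\in\mathcal G$ satisfies*

$$y-h_\infty(y,z)\ \le\ C(y,z)\ \le\ y-k_\infty(y,z),$$

*and both bounds are themselves such costs.*

### 2.3. Closed form expressions

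It remains to recover HMM's formulas. Let $F_d(t|z):=\mathbb P_z(Y\le t,D=d)$, and for net wages $h$ and $k$ put

$$\ell_h(t|z):=\lim_{s\downarrow t}\sup_{z'\ge z}\mathbb P_{z'}(W_h\le s)-F_0(t|z),\qquad m_k(t|z):=\lim_{s\downarrow t}\inf_{z'\le z}\mathbb P_{z'}(W_k\le s)-F_0(t|z).$$

For each $z$, HMM form $L(t):=\sup_{s\le t}\ell_h(s|z)$ and $U(t):=\inf_{s\ge t}m_k(s|z)$, with inverses

$$L_-(x):=\sup\{t:L(t)\le x\},\qquad U^-(x):=\inf\{t:U(t)\ge x\}.$$

One step of their procedure replaces $h$ by $L_-(F_1(y|z))$ and $k$ by $U^-(F_1(y|z))$. The first step from $(h_0,k_0)$ gives their closed form bounds, and later steps give their iterated bounds. (Their displays for the later steps omit "$D=0$" and reverse the range of the infimum in $U$. We treat these as misprints.)

**Proposition 2** (Closed forms).

1. *For all net wages $h$ and $k$, $Th(y,z)=L_-(F_1(y-|z))$ and $T'k(y,z)=U^-(F_1(y|z))$. If every $F_1(\cdot|z)$ is continuous, then $h_n$ and $k_n$ are the results of $n$ steps of HMM's procedure, truncated at $y$ and $\underline b$ respectively.*
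2. *Let $\mathcal G\neq\emptyset$ and let every $F_1(\cdot|z)$ be continuous. If every $\ell_{h_0}(\cdot|z)$ is nondecreasing on $\mathbb R$, then $h_1=h_\infty$. If moreover $\ell_{h_0}(\cdot|z)$ is continuous and $F_1(\cdot|z)$ is strictly increasing on $\mathcal Y$, then $h_1(\cdot,z)$ is strictly increasing where finite. The same holds with $m_{k_0},k_1,k_\infty$ in place of $\ell_{h_0},h_1,h_\infty$.*

Since $F_1(y-|z)\le F_1(y|z)$, the inequalities $k_1\le g\le h_1$ and Proposition 1 give HMM's Corollary 2. Theorem 2 and part 1 give their Proposition 2, and part 2 gives their Proposition 1. The truncation only keeps the cost in its prior range $[0,y-\underline b]$. It acts on a null set of wages, such as endpoints of $\mathcal Y$, where the untruncated formulas can be infinite.

## 3. Extended Roy model with imperfect foresight

Now let $V_d:=\mathbb E[u(Y_d,d,Z)|\mathcal I]$ in Assumptions 2 and 3. As in HMM, $Z$ and $D$ are measurable with respect to the information set $\mathcal I$. We call $\mathbb E[X|\mathcal I]$ well defined when $\mathbb E[\,|X|\,|\mathcal I]<\infty$. Let $\mathcal U(\pi)$ be the identified set when $\mathcal I$ ranges over all such information sets with well defined $V_0$ and $V_1$.

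HMM's Theorem 1 asserts that a continuous increasing utility belongs to $\mathcal U(\pi)$ exactly when

$$\mathbb E_{z'}R\ \ge\ \mathbb E_zR\ \ge\ \mathbb E_z\,u(\underline b,1-D,z)\qquad\text{for all }z\le z',\tag{3.1}$$

where we read $u(-\infty,d,z)$ as a limit.

**Counterexample.** Let $\mathcal Y=\{0,1,3\}$ and $u(y,d,z)=y$, and let $D$ and $Z$ be independent and uniform on $\{0,1\}$. Set $Y=1$ if $Z=0$ and $Y=3D$ if $Z=1$. Then (3.1) holds, since $3/2\ge1\ge0$. But $Y$ is a function of $(D,Z)$, so Assumptions 1 and 2 force $\max\{V_0,V_1\}=\mathbb E[Y|\mathcal I]=Y$ for every admissible $\mathcal I$. Assumption 3 then fails, because $\mathbb P_0(Y\le0)=0<1/2=\mathbb P_1(Y\le0)$.

Dropping the measurability of $D$ does not rescue the statement, because necessity then fails. Take $u=y$ and $\mathcal I=\sigma(Z)$, with $(Y_0,Y_1)$ uniform on $\{(0,1),(1,0)\}$ and independent of $Z$. Everyone is indifferent, so $D$ may pick the higher wage when $Z=0$ and the lower wage when $Z=1$. Mean wages then decrease.

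The construction behind Theorem 1 gives the following replacement.

**Theorem 3** (Characterization under imperfect foresight). *Let $u$ be a utility with $\mathbb E_z|R|<\infty$ for all $z$.*

1. *$u\in\mathcal U(\pi)$ if and only if $(Y,D,Z)\sim\pi$ can be defined jointly with a real random variable $V$ that satisfies (F), (M) and $\mathbb E[R|V,D,Z]=V$. In that case (3.1) holds.*
2. *Suppose Assumption 3 is weakened to the requirement that $\mathbb E_z\max\{V_0,V_1\}$ be nondecreasing in $z$. Then $u$ rationalizes $\pi$ if and only if $\mathbb E_zR$ is nondecreasing in $z$ and $\mathbb E[R|D,Z]$ satisfies (F).*

## 4. Discussion

Under perfect foresight, both the identified set and the sharp cost bounds follow from monotonicity alone, so they apply equally to discrete wages. Continuity of the wage distribution enters only in matching HMM's formulas and in showing when one step suffices.

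Under imperfect foresight, confidence regions based on (3.1) remain valid, but they can cover more than the identified set. The condition in Theorem 3(1) involves a latent variable, and we do not reduce it to explicit moment inequalities.

## Appendix. Proofs of results in the main text

**Proof of Theorem 1.** Let $R':=u(Y_{1-D},1-D,Z)$ be the utility of the rejected sector. Assumption 2 says exactly that $R\ge R'$. When it holds, $\max\{V_0,V_1\}=R$, so Assumption 3 says exactly that $R$ satisfies (M), whatever the rejected wage is.

It remains to decide when a rejected wage with $R\ge R'$ exists. If one does, then $R$ satisfies (F), because $u$ is nondecreasing. If $R$ satisfies (F), take $Y_D:=Y$ and $Y_{1-D}:=\underline b$. When $\underline b=-\infty$, use instead the first $b_n$ with $R\ge u(b_n,1-D,Z)$. ∎

**Proof of Proposition 1.** Since $u(\cdot,0,z)$ is strictly increasing, $g$ is nondecreasing in $y$ and $\underline b\le g\le y$. Also $R=u(W_g,0,Z)$. For $t\in\mathcal Y$ and $z\le z'$, condition (M) and $u(t,0,z')\le u(t,0,z)$ give

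$$\mathbb P_z(W_g>t)=\mathbb P_z(R>u(t,0,z))\le\mathbb P_{z'}(R>u(t,0,z'))=\mathbb P_{z'}(W_g>t).$$

As $W_g\in\mathcal Y$, any other $t\ge\underline b$ can be replaced by the largest point of $\mathcal Y$ below it. For $t<\underline b$ both probabilities equal 1. Hence $g\lhd g$.

In the converse, $R=W_g$ satisfies (M). It satisfies (F) because $Y\ge g(Y,Z)$ when $D=0$, and $g(Y,Z)$ is finite and at least $\underline b$ when $D=1$. Theorem 1 applies. ∎

**Proof of Lemma 1.** If $t<g(y,z)$, then for all $z'\ge z$,

$$S_z(t,y)\le\mathbb P_z(W_g>t)\le\mathbb P_{z'}(W_h>t).$$

So $t$ is not in the set in (2.1). Hence $g\le Th$.

Next fix $t$ and $z\le z'$, and let $A:=\{y\in\mathcal Y:Th(y,z)>t\}$. If $A$ is nonempty, it is an increasing union of sets $\mathcal Y\cap[y_j,\infty)$ with $y_j\in A$. By (2.1), each $S_z(t,y_j)$ is at most $\mathbb P_{z'}(W_h>t)$, so

$$\mathbb P_z(W_{Th}>t)=\lim_jS_z(t,y_j)\le\mathbb P_{z'}(W_h>t).$$

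If $A$ is empty, then $\mathbb P_z(W_{Th}>t)=\mathbb P_z(D=0,Y>t)\le\mathbb P_z(W_g>t)\le\mathbb P_{z'}(W_h>t)$. ∎

**Proof of Theorem 2.** We prove the following claim for an arbitrary initial net wage $h_0$: if $\mathcal H:=\{g:g\le h_0,\ g\lhd g\}$ is nonempty, then $h_n$ decreases to its greatest element.

Since $h_1\le h_0$ and $T$ preserves order, $h_n$ decreases to a net wage $h_\infty$. Take any $g\in\mathcal H$. If $g\le h_n$, then $g\lhd h_n$, and Lemma 1 gives

$$g\le h_{n+1}\lhd h_n.\tag{A.1}$$

By induction this holds for all $n$, so $g\le h_\infty\lhd h_n$ for all $n$. For $z\le z'$ and $s>t$,

$$\mathbb P_z(W_{h_\infty}>s)\le\lim_n\mathbb P_{z'}(W_{h_n}>s)\le\mathbb P_{z'}(W_{h_\infty}>t).$$

Letting $s\downarrow t$ gives $h_\infty\lhd h_\infty$, which proves the claim.

With $h_0=y$ we have $\emptyset\neq\mathcal G\subseteq\mathcal H$. So $h_\infty\ge\underline b$, and $h_\infty$ is the greatest element of $\mathcal G$.

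For the other bound, replace $(Y,Z)$ by $(-Y,-Z)$ and each net wage $g$ by $-g(-y,-z)$. This changes the sign of $W_g$, so it preserves the property $g\lhd g$. It also reverses the pointwise order and turns $T'$ into $T$. By the claim, $k_n$ increases to the least net wage $k_\infty\ge\underline b$ with $k_\infty\lhd k_\infty$. It lies below every element of $\mathcal G$, hence below $y$, so it belongs to $\mathcal G$. ∎

**Proof of Proposition 2.** (1) Fix $z$. By definition, $L_-(x)=\inf\{t:\ell_h(t|z)>x\}$ and $U^-(x)=\sup\{t:m_k(t|z)<x\}$.

Let $\varphi(t):=\sup_{z'\ge z}\mathbb P_{z'}(W_h\le t)-F_0(t|z)$. Taking complements in (2.1) gives $Th(y,z)=\inf\{t:\varphi(t)>F_1(y-|z)\}$. Since $\varphi(t)\le\varphi(t+)=\ell_h(t|z)$, replacing $\varphi$ by $\ell_h$ leaves this infimum unchanged.

Let $\psi_{z'}(t):=\mathbb P_{z'}(W_k\le t)-F_0(t|z)$. The limit that defines $m_k$ is an infimum, so $m_k=\inf_{z'\le z}\psi_{z'}$. Moreover,

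$$T'k(y,z)=\sup_{z'\le z}\sup\{t:\psi_{z'}(t-)<F_1(y|z)\}.$$

Each $\psi_{z'}$ is right continuous with left limits, so replacing $t-$ by $t$ leaves the inner supremum unchanged. This proves both formulas.

For the truncation, take $z'=z$ in the definitions of $T$ and $T'$. If $h\le h_0$, then $Th(y,z)\le y$ unless $\mathbb P_z(D=1,y\le Y\le q)=0$ for some rational $q>y$. If $k\ge k_0$, then $T'k(y,z)\ge\underline b$ unless $F_1(y|z)=0$. Both exceptional sets of wages are null in Sector 1. Truncation therefore changes no distribution that enters the next step, and the assertion follows by induction.

(2) We again allow any $h_0$ with $\mathcal H\ne\emptyset$. Fix $z$ and write $\ell=\ell_{h_0}(\cdot|z)$, which is non-negative and right continuous. We show that

$$\mathbb P_z(D=1,\ h_1(Y,z)\le t)=\ell(t).\tag{A.2}$$

The inequality $\ge$ follows from $h_1\lhd h_0$ in (A.1) and right continuity. For $\le$, it suffices to show that $h_1(y,z)\le t$ implies $F_1(y|z)\le\ell(t)$. There are two cases.

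- If $h_0(y,z)\le t$, then $F_1(y|z)\le\mathbb P_z(D=1,h_0(Y,z)\le t)\le\ell(t)$.
- Otherwise $Th_0(y,z)=\inf\{s:\ell(s)>F_1(y|z)\}\le t$. The inequality follows because $\ell$ is nondecreasing and right continuous.

By (A.2), $W_{h_1}$ has conditional distribution function $F_0+\ell_{h_0}$, which is nonincreasing in $z$ by its definition. So $h_1\in\mathcal H$, and $h_1=h_\infty$.

If $\ell$ is continuous, (A.2) shows that $h_1(Y,z)$ has no finite atom in Sector 1. When $F_1(\cdot|z)$ is strictly increasing, $h_1(\cdot,z)$ therefore takes no finite value twice.

Finally, for the reflected problem in the proof of Theorem 2, the function $\ell$ is

$$t\mapsto\mathbb P_z(D=1)-m_{k_0}((-t)-|z).$$

It inherits monotonicity and continuity from $m_{k_0}$, which gives the statements about $k_1$. ∎

**Proof of Theorem 3.** First, (F) passes from a variable $X$ to any well defined $\mathbb E[X|\mathcal J]$ with $\mathcal J\supseteq\sigma(D,Z)$. Indeed, on the $\mathcal J$-measurable event where (F) fails for $\mathbb E[X|\mathcal J]$, we have $X>\mathbb E[X|\mathcal J]$, so that event is null.

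(1) Given an admissible $\mathcal I$, let $V:=\mathbb E[R|\mathcal I]$, so that $\mathbb E[R|V,D,Z]=V$. Let $R'$ be as in the proof of Theorem 1. Because $D$ is $\mathcal I$-measurable, $V_D=V$ and $V_{1-D}=\mathbb E[R'|\mathcal I]$. Assumption 2 thus says that $V\ge\mathbb E[R'|\mathcal I]$, and Assumption 3 then says that $V$ satisfies (M). Since $R'$ satisfies (F), so does $V$. Taking means and using $\mathbb E_zV=\mathbb E_zR$ gives (3.1).

Conversely, given $V$, let $\mathcal I:=\sigma(V,D,Z)$ and choose the rejected wage as in Theorem 1, with $V$ in place of $R$. Then $R'$ is $\mathcal I$-measurable and $V_{1-D}=R'\le V=V_D$. Assumptions 1–3 follow.

(2) Under Assumptions 1 and 2, the same argument gives $\mathbb E_z\max\{V_0,V_1\}=\mathbb E_zR$, and (F) passes from $V$ to $\mathbb E[V|D,Z]=\mathbb E[R|D,Z]$. For the converse, apply the construction in (1) with $V:=\mathbb E[R|D,Z]$. ∎
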